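# Random walks as test functions: an optimal residual equivalence for nonlinear and constrained elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational physics-informed neural networks (SV-PINNs) rest on the equivalence between the squared $H^{-1}$ norm of a residual and its mean square against a random test function. In the presence of obstacles or stiff nonlinearities, the error is governed instead by a nonlinear supremum, the gap function. We prove that this supremum can also be replaced by an expectation, at the price of one logarithm. The test functions are occupation measures of random walks. The result holds for every reversible Markov kernel and every pointwise convex nonlinearity, with absolute constants. It yields a loss for elliptic variational inequalities that needs no mesh, eigenfunctions or adversary, together with a dimension-free error bound for its empirical minimisers on convex domains. We then prove that the logarithm is optimal in every dimension $d\ge2$. In particular, no random test function gives an exact equivalence for the obstacle problem. Finally, for $d\ge3$, random test families of nearly linear size attain the logarithm, whereas every deterministic family of that size loses a power of the mesh width.

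## 1. Introduction

### 1.1. Background

Let $\Omega\subset\mathbb R^d$ be bounded and open. Marcondes [12, Proposition 3.3] used the Dirichlet eigenfunctions of $\Omega$ to build a random test function $\Phi$ with
$$\|R\|_{-1}^2\asymp\mathbb E|R(\Phi)|^2,\qquad R\in H^{-1}(\Omega),\tag{1.1}$$
and trained neural networks on the right-hand side. That paper leaves nonlinear problems conditional on the existence of a suitable $\Phi$ [12, Section 9.2], and controls the quadrature only for $d\le3$. It closes by suggesting that random testing differs in substance from deterministic testing. The equivalence (1.1) does not establish this, because deterministic multilevel bases satisfy its analogue [3, 15].

We study these questions for
$$Au+\partial B(x,u)\ni0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1.2}$$
Here $A$ is strongly monotone and Lipschitz, and $B(x,\cdot)$ is convex and may take the value $+\infty$. This covers unilateral and bilateral obstacles, friction terms and monotone reactions of arbitrary stiffness.

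The difficulty already appears when minimising $\frac12\|\nabla u\|_{L^2}^2-R(u)$ over $u\ge0$. The energy error of the trial function $0$ is $\frac12\|R\|_+^2$, where
$$\|R\|_+:=\sup\{R(\varphi):\varphi\in H_0^1(\Omega),\ \varphi\ge0,\ \|\nabla\varphi\|_{L^2}\le1\}.\tag{1.3}$$
The analogue of (1.1) would be $\|R\|_+^2\asymp\mathbb E[R(\Phi)_+^2]$, which forces $\Phi\ge0$. Moreover, making $R$ very negative on a set removes every test function that touches that set. A single law must therefore serve all subdomains of $\Omega$ at once, however irregular they are.

### 1.2. Random-walk residuals

A random walk that is discarded when it leaves a subdomain is the killed walk of that subdomain. This suggests the following loss. For a trial function $v$, let
$$F_v(x,a):=Av(x)\,a+B(x,v(x)+a)-B(x,v(x)).$$
Fix $\tau>0$, and let $X_1=x$ and $X_{i+1}=X_i+\sqrt{2\tau}\,\zeta_i$, with independent standard Gaussian vectors $\zeta_i$. Set
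$$q_n(v):=\sup_{a\in\mathbb R}\Big\{-\tau\sum_{i=1}^nF_v(X_i,a)-\frac{a^2}2\Big\}$$
if $X_1,\dots,X_n\in\Omega$, and $q_n(v):=0$ otherwise. The loss is
$$\mathcal L(v):=\sum_{j=0}^J\frac1{2^j\tau}\int_\Omega\mathbb E[q_{2^j}(v)\mid X_1=x]\,dx,\qquad J\approx\log_2(1/\tau).\tag{1.4}$$

The only remaining supremum is over one real number. For the constraint $v\ge\chi$ it is explicit:
$$q_n(v)=\tfrac12z^2-\tfrac12\Big(z+\min_{i\le n}(v-\chi)(X_i)\Big)_-^2,\qquad z=-\tau\sum_{i\le n}Av(X_i).$$

### 1.3. Related work

The regularised gap function [7] was used as a neural network loss for obstacle problems in [2], where a second network computes the supremum. Least-squares losses for obstacle problems [1] and monotone equations [6] avoid the supremum by introducing further unknowns, such as a flux.

The closest results with fixed test directions come from multilevel theory. Hierarchical estimators [18] add up one-dimensional corrections. Tai [17] decomposed nonnegative finite element functions by taking local minima, and Park [16] used this construction to obtain Schwarz methods whose rates do not depend on the nonlinearity. The constants in these decompositions are polylogarithmic in the mesh width for $d=2$, but polynomial for $d=3$. See [19] for recent sharp estimates. Theorem 6.1 shows that, for residual testing, a polynomial loss affects every deterministic family of comparable size.

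The relation between the variance of an additive functional and the $H^{-1}$ norm is classical [9], and losses built from diffusion paths appear in [8, 14]. Our upper bound is a short consequence of that relation. The main new result is the lower bound. Its proof borrows Tai's use of minima, the forward and backward martingales of Lyons and Zheng [11], and Maz'ya's dyadic truncation [13]. The examples in Section 6 are perforated domains in the spirit of [5].

### 1.4. Main contributions

- For every reversible kernel and every pointwise convex term, the random-walk residual lies between $c$ and $2(J+1)$ times the gap function, with $c>0$ absolute (Theorem 3.1).
- The loss (1.4) controls the error in (1.2) uniformly in $B$ and $d$. Its empirical minimisers satisfy a Céa-type bound (Theorems 4.1 and 5.1).
- For $d\ge2$, no law of test functions improves on the logarithm, and (1.1) has no exact one-sided analogue (Theorem 6.1(a) and Corollary 6.3).
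- On a grid with $\ell^d$ points, $d\ge3$, random test functions of total support $O(\ell^d\log^2\ell)$ attain the logarithm. Deterministic ones need total support $\ell^{d+2-o(1)}$ (Proposition 5.2 and Theorem 6.1(b)).

### 1.5. Comments

The lower bound requires writing a nonnegative function $\varphi$ as a positive combination of paths, with coefficients controlled by its energy. Weighting each path by the minimum of $\varphi$ along it respects the constraint, but costs the full energy at every time scale. A martingale weight avoids this cost, but can become negative. We use the smaller of the positive part of a martingale and a cap built from the minimum. This weight loses mass only when $\varphi$ fluctuates by an amount comparable to its own size, and these losses are square summable over the scales.

### 1.6. Paper structure

Section 2 gives the abstract setting and Section 3 proves the equivalence. Section 4 applies it to (1.2), and Section 5 treats sampling. Section 6 proves the optimality results. Sections 7 and 8 discuss extensions and limitations. Appendix A contains a square function estimate.

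## 2. Reversible kernels and gap functions

Let $m$ be a $\sigma$-finite measure on a standard Borel space, and let $P$ be a Markov kernel such that $m(dx)P(x,dz)$ is symmetric. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$. Set $L=I-P$ and
$$\mathcal E(f):=\langle f,Lf\rangle=\frac12\iint(f(z)-f(x))^2P(x,dz)\,m(dx).$$
Let $(X_i)$ be the associated chain. We write $\mathbb E_y$ when $X_0=y$, and $\mathbb E_m$ for the stationary path measure, which is invariant under time reversal. Statements about points and paths hold almost everywhere. Unless stated otherwise, $c,C>0$ are absolute constants.

Fix a measurable set $\Omega$, and extend elements of $L^2(\Omega)$ by zero. Assume that, for some $\lambda\in(0,1]$,
$$\mathcal E(f)\ge\lambda\|f\|^2,\qquad f\in L^2(\Omega).\tag{2.1}$$
An *integrand* is a measurable $F:\Omega\times\mathbb R\to(-\infty,\infty]$ that is convex and lower semicontinuous in its second variable and satisfies
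$$F(x,0)=0,\qquad F(x,a)\ge-\rho(x)a\quad\text{for some }\rho\in L^2(\Omega).$$
Its *gap function* is
$$\mathcal G(F):=\sup_{\varphi\in L^2(\Omega)}\Big\{-\int_\Omega F(x,\varphi(x))\,dm-\frac12\mathcal E(\varphi)\Big\}.$$

**Lemma 2.1.** *There is $\varphi\in L^2(\Omega)$ such that $g:=-F(\cdot,\varphi)-\varphi L\varphi$, extended by zero outside $\Omega$, is nonnegative and integrable, and*
$$-F(x,a)\le g(x)+aL\varphi(x)\quad(x\in\Omega,\ a\in\mathbb R),\qquad\mathcal G(F)=\int g\,dm+\frac12\mathcal E(\varphi).\tag{2.2}$$

*Proof.* The map $T_x(z)=\operatorname{argmin}_a\{F(x,a)+(a-z)^2\}$ is $1$-Lipschitz and vanishes at $-\rho(x)/2$. By (2.1), the operator $1_\Omega(I-L/2)$ has norm at most $1-\lambda/2$ on $L^2(\Omega)$. Hence $\varphi\mapsto T_x(\varphi-L\varphi/2)$ has a fixed point in $L^2(\Omega)$.

This fixed point satisfies $-L\varphi\in\partial F(x,\varphi)$, which is the inequality in (2.2). Taking $a=0$ gives $g\ge0$, and $g\le\rho\varphi-\varphi L\varphi$ gives integrability. Finally, the objective at any $\psi$ is at most $\int g\,dm+\langle\psi,L\varphi\rangle-\frac12\mathcal E(\psi)\le\int g\,dm+\frac12\mathcal E(\varphi)$, with equality at $\psi=\varphi$. ∎

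## 3. Equivalence of the gap function and the random-walk residual

For a path $\gamma=(x_1,\dots,x_n)$ contained in $\Omega$, let
$$q_F(\gamma):=\sup_{a\in\mathbb R}\Big\{-\sum_{i=1}^nF(x_i,a)-\frac{a^2}2\Big\}\ge0.$$
Set $q_F(\gamma):=0$ for all other paths, and define
$$\eta_J(F):=\sum_{j=0}^J2^{-j}\,\mathbb E_m\big[q_F(X_1,\dots,X_{2^j})\big].$$

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, whenever $2^J\ge1/\lambda$, every integrand satisfies*
$$c\,\mathcal G(F)\le\eta_J(F)\le2(J+1)\,\mathcal G(F).$$

The proof rests on the following decomposition.

**Proposition 3.2.** *Let $0\le\varphi\in L^2(m)$ and $J\ge0$. There are functions $c_j$ on paths of length $2^j$, $0\le j\le J$, and a function $\tilde\varphi$ with*
$$\varphi\le\tilde\varphi\le\min\{2\varphi,\ \varphi+\tfrac12(L\varphi)_-\},$$
*such that the following hold, with $c_j$ evaluated at $(X_1,\dots,X_{2^j})$ in the expectations.*

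1. $0\le c_j(\gamma)\le2\min_\gamma\varphi$.
2. $\sum_j2^{-j}\mathbb E_m\big[c_j\sum_{i=1}^{2^j}f(X_i)\big]=\int\tilde\varphi f\,dm$ *whenever* $\varphi f\in L^1(m)$.
3. $\sum_j2^{-j}\mathbb E_m[c_j^2]\le C\big(\mathcal E(\varphi)+2^{-J}\|\varphi\|^2\big)$.

### 3.1. Relative fluctuations along the walk

Fix $0\le\varphi\in L^2(m)$, and let $\Gamma(x)=\int(\varphi(z)-\varphi(x))^2P(x,dz)$. Then $|L\varphi|^2\le\Gamma$ and $\int\Gamma\,dm=2\mathcal E(\varphi)$. Start the chain at $X_0=y$, where $\varphi(y)>0$. The martingale
$$M_i:=\sum_{l=0}^{i-1}\big(\varphi(X_{l+1})-P\varphi(X_l)\big)=\varphi(X_i)-\varphi(y)+\sum_{l=0}^{i-1}L\varphi(X_l)\tag{3.1}$$
has increments with conditional variances at most $\Gamma(X_l)$. Define
$$\xi_n:=\frac1{\varphi(y)}\max_{0\le i\le n}\max\Big\{|\varphi(X_i)-\varphi(y)|,\ |M_i|,\ \Big(\sum_{l=0}^i\Gamma(X_l)\Big)^{1/2}\Big\}.$$

**Lemma 3.3.** *There are functions $h_n\ge0$ on $\{\varphi>0\}$ with*
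$$\sum_{j\ge0}2^{-j}\int_{\{\varphi>0\}}\varphi^2h_{2^j}^2\,dm\le C\mathcal E(\varphi)\tag{3.2}$$
*such that, for $0<s\le1/2$ and $\sigma=n\wedge\inf\{i\ge0:\xi_i\ge s\}$,*
$$\mathbb P_y(\xi_n\ge s)\le s^{-2}h_n(y),\qquad\mathbb E_y[M_\sigma^2]\le\varphi(y)^2h_n(y).\tag{3.3}$$

*Proof.* We use the operators
$$D_nf(y):=\sup_{\sigma'\le n}|\mathbb E_yf(X_{\sigma'})-f(y)|,\qquad H_nV(y):=\mathbb E_y\min\Big\{1,\sum_{i=0}^nV(X_i)\Big\},\tag{3.4}$$
where the supremum is over stopping times. For $k\in\mathbb Z$, let
$$f_k=2^{-k}\big[(\varphi-2^{k-1})_+-(\varphi-2^{k+2})_+\big],\qquad V_k=4^{-k}\,\Gamma\,1_{\{2^{k-1}\le\varphi\le2^{k+2}\}}.$$
Note that $0\le f_k\le4$. On $\{2^k\le\varphi<2^{k+1}\}$, put
$$h_n:=D_n(f_k^2)+8D_nf_k+2H_nV_k.$$

Take $y$ in this set. For $i<\sigma$ we have $\xi_i<s$, so $\varphi(X_i)\in[2^{k-1},2^{k+2}]$. We also have $\sum_{i<\sigma}\Gamma(X_i)\le\varphi(y)^2$. Therefore
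$$\mathbb E_y[M_\sigma^2]\le\mathbb E_y\sum_{i<\sigma}\Gamma(X_i)\le\varphi(y)^2H_nV_k(y),$$
which gives the second bound in (3.3).

On $\{\xi_n\ge s\}$, at least one of three events occurs.

- $|M_\sigma|\ge s\varphi(y)$. This has probability at most $s^{-2}H_nV_k(y)$.
- $|\varphi(X_\sigma)-\varphi(y)|\ge s\varphi(y)$. Then $|f_k(X_\sigma)-f_k(y)|\ge s$. Expanding the square gives $\mathbb E_y(f_k(X_\sigma)-f_k(y))^2\le D_n(f_k^2)(y)+8D_nf_k(y)$, and Chebyshev's inequality applies.
- The second event fails and $\sum_{i\le\sigma}\Gamma(X_i)\ge s^2\varphi(y)^2$. Then $\varphi(X_\sigma)\in[2^{k-1},2^{k+2}]$ as well, so $\sum_{i\le n}V_k(X_i)\ge s^2$. This has probability at most $s^{-2}H_nV_k(y)$.

Adding these bounds proves (3.3).

By Lemma A.1 and $\mathcal E(f_k^2)\le64\,\mathcal E(f_k)$, the left-hand side of (3.2) is at most
$$C\sum_k4^k\Big(\mathcal E(f_k)+\int V_k\,dm\Big).$$
Since $\sum_k2^k|f_k(z)-f_k(x)|\le3|\varphi(z)-\varphi(x)|$, we have $\sum_k4^k\mathcal E(f_k)\le9\mathcal E(\varphi)$. Also $\sum_k4^kV_k\le4\Gamma$. This proves (3.2). ∎

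### 3.2. A positive decomposition into paths

*Proof of Proposition 3.2.* For $\gamma=(x_1,\dots,x_n)$, define
$$\begin{aligned}
\omega(\gamma)&:=\max_\gamma\varphi-\min_\gamma\varphi+\max_{1\le r\le t\le n}\Big|\sum_{i=r}^tL\varphi(x_i)\Big|,\\
Y(\gamma)&:=\frac12\Big(P\varphi(x_1)+P\varphi(x_n)+\sum_{i=1}^nL\varphi(x_i)\Big),\\
U(\gamma)&:=2\big(\min_\gamma\varphi-\omega(\gamma)\big)_+,\qquad W(\gamma):=\min\{Y(\gamma)_+,U(\gamma)\}.
\end{aligned}$$
All four are invariant under reversal of $\gamma$, and $0\le W(\gamma)\le2\min_\gamma\varphi$. For $n=1$ we have $Y=\varphi-\frac12L\varphi$. For $n\ge2$,
$$Y(\gamma)=\frac12\Big(\varphi(x_1)+\varphi(x_n)+\sum_{1<i<n}L\varphi(x_i)\Big).\tag{3.5}$$
In both cases, $|Y(\gamma)-\varphi(x_n)|\le\omega(\gamma)/2$.

*Step 1: $W$ is a supermartingale under extension of the path.* Start the chain at $X_0=y:=x_n$. Let $Y_k,U_k,W_k$ be the values of $Y,U,W$ on $(x_1,\dots,x_n,X_1,\dots,X_k)$. Then $Y_k=Y_0+M_k/2$, and $U_k$ is nonincreasing.

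If $U_k=0$, then $W_k=W_{k+1}=0$. If $U_k>0$, then $Y_k\ge0$, and (3.5) shows that $Y_{k+1}\ge0$ wherever the chain jumps. By Jensen's inequality,
$$\mathbb E[W_{k+1}\mid X_0,\dots,X_k]\le\mathbb E[\min\{Y_{k+1},U_k\}\mid X_0,\dots,X_k]\le W_k.$$
Consequently,
$$w_n(\gamma):=W_0-\mathbb E_yW_n\in[0,W(\gamma)].$$

*Step 2: the mass lost.* We claim that, when $\varphi(y)>0$,
$$w_n(\gamma)\le C\varphi(y)\Big(h_n(y)+1_{\{\omega(\gamma)>\varphi(y)/10\}}\sqrt{h_n(y)}\Big).\tag{3.6}$$
When $\varphi(y)=0$, we have $w_n(\gamma)=0$.

By (3.1),
$$\sum_{i=r}^tL\varphi(X_i)=M_t-M_r-\varphi(X_t)+\varphi(X_r)+L\varphi(X_t),$$
and hence
$$\omega(X_0,\dots,X_k)\le7\varphi(y)\xi_k.\tag{3.7}$$
For the rest of this step, measure $\varphi,M,\omega,Y,U,W,w_n$ in units of $\varphi(y)$. Extending $\gamma$ by $k$ steps increases $\omega$ by at most $7\xi_k$, and decreases the minimum of $\varphi$ by at most $\xi_k$. Thus
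$$0\le U_0-U_k\le16\xi_k,\qquad|Y_k-Y_0|\le\xi_k/2.$$
Since $W_0\le2$, (3.3) gives
$$w_n(\gamma)\le\mathbb E_y\min\{2,16\xi_n\}\le16\int_0^{1/8}\min\{1,s^{-2}h_n(y)\}\,ds\le32\sqrt{h_n(y)}.$$
This proves (3.6) when $\omega(\gamma)>1/10$.

Now suppose $\omega(\gamma)\le1/10$. Then $|Y_0-1|\le1/20$ and $U_0\ge8/5$, so $W_0=Y_0$. Take $\sigma$ from Lemma 3.3 with $s=1/40$. On $\{\xi_n<1/40\}$ we have $\sigma=n$ and $0\le Y_n\le6/5\le U_n$, so $W_n=Y_\sigma$. Optional stopping and the bound $Y_\sigma\le2+M_\sigma^2$ give
$$w_n(\gamma)=\mathbb E_y[Y_\sigma-W_n]\le2\,\mathbb P_y(\xi_n\ge1/40)+\mathbb E_y[M_\sigma^2]\le Ch_n(y).$$
This completes the proof of (3.6).

*Step 3: square summability.* Under $\mathbb E_m$, conditionally on its last point $y$, the reversed path is a chain started at $y$. By (3.7) and (3.3), the indicator in (3.6) has conditional expectation at most $70^2h_n(y)$. Squaring (3.6) and using (3.2), we obtain
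$$\sum_{j\ge0}2^{-j}\mathbb E_m[w_{2^j}^2]\le C\sum_{j\ge0}2^{-j}\int_{\{\varphi>0\}}\varphi^2h_{2^j}^2\,dm\le C\mathcal E(\varphi).\tag{3.8}$$

*Step 4: telescoping.* Let
$$\Theta_n=\frac1n\mathbb E_m\Big[W(X_1,\dots,X_n)\sum_{i=1}^nf(X_i)\Big].$$
The integral converges absolutely because $W\le2\varphi(X_i)$ for every $i$. By reversal, the two halves of the sum in $\Theta_{2n}$ contribute equally. Therefore
$$\Theta_n-\Theta_{2n}=\frac1n\mathbb E_m\Big[w_n(X_1,\dots,X_n)\sum_{i=1}^nf(X_i)\Big].$$

Set $c_j=w_{2^j}$ for $j<J$ and $c_J=W$. Then add $(\varphi(x)-W(x))_+$ to $c_0(x)$, where $W(x)$ is the weight of the one-point path. Properties 1 and 2 hold with $\tilde\varphi(x)=\max\{\varphi(x),W(x)\}$, and this function satisfies the stated bounds.

Since $W(x)\ge\varphi(x)-|L\varphi(x)|$, the added term has squared norm at most $2\mathcal E(\varphi)$. Also $\mathbb E_m[W^2]\le4\|\varphi\|^2$. Together with (3.8), these bounds give property 3. ∎

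### 3.3. Proof of Theorem 3.1

Let $\varphi$ and $g$ be as in Lemma 2.1.

*Upper bound.* With $Z_n=\sum_{i=1}^nL\varphi(X_i)$, (2.2) gives
$$q_F(X_1,\dots,X_n)\le\sum_{i=1}^ng(X_i)+\frac12Z_n^2.\tag{3.9}$$
For $p\in[-1,1]$,
$$(1-p)^2\sum_{i,k=1}^np^{|i-k|}=n(1-p^2)-2p(1-p^n)\le2n(1-p),$$
where for $p<0$ we use $1-p^n\le n(1-p)$. The spectral theorem gives $\mathbb E_m[Z_n^2]\le2n\mathcal E(\varphi)$. Each term of $\eta_J(F)$ is therefore at most $\int g\,dm+\mathcal E(\varphi)\le2\mathcal G(F)$.

*Lower bound.* Let $\psi=\varphi_+$. Define $R=-F(\cdot,\psi)/\psi$ on $\{\psi>0\}$, and $R=0$ elsewhere. Then $R\psi$ is integrable. On $\{\psi>0\}$ we have $R\ge L\varphi\ge L\psi$, because $g\ge0$ and $P\varphi\le P\psi$. Hence
$$I_+:=\int R\psi\,dm\ge\mathcal E(\psi).$$
Jensen's inequality and symmetry give
$$\|(L\psi)_-\|^2\le\iint(\psi(z)-\psi(x))_+^2P(x,dz)\,m(dx)=\mathcal E(\psi).$$

Apply Proposition 3.2 to $\psi$. The difference $\tilde\psi-\psi$ vanishes where $\psi=0$ and lies between $0$ and $\frac12(L\psi)_-$. Thus
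$$\int R\tilde\psi\,dm\ge I_+-\tfrac12\|(L\psi)_-\|^2\ge\tfrac12I_+.$$

For $0<\varepsilon\le1/2$, use $a=\varepsilon c_j(\gamma)$ in the definition of $q_F(\gamma)$. If $a>0$, the path lies in $\{\psi>0\}\subset\Omega$ and $a\le\psi(x_i)$ for all $i$. Convexity then gives $-F(x_i,a)\ge aR(x_i)$. By properties 2 and 3, (2.1) and $2^J\ge1/\lambda$,
$$\eta_J(F)\ge\tfrac\varepsilon2I_+-C\varepsilon^2\mathcal E(\psi)\ge\big(\tfrac\varepsilon2-C\varepsilon^2\big)I_+.$$
A small absolute $\varepsilon$ yields $\eta_J(F)\ge cI_+$.

The same argument for $F(x,-a)$ gives $\eta_J(F)\ge cI_-$, where $I_-=-\int_{\{\varphi<0\}}F(x,\varphi)\,dm$. Since $\mathcal G(F)\le I_++I_-$, the theorem follows. ∎

## 4. SV-PINNs for variational inequalities

Return to a bounded open $\Omega\subset\mathbb R^d$, with $H_0^1(\Omega)$ normed by $\|\nabla\cdot\|_{L^2}$. Let $A:H_0^1(\Omega)\to H^{-1}(\Omega)$, which includes the source term, satisfy
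$$(Av-Aw)(v-w)\ge\alpha\|\nabla(v-w)\|_{L^2}^2,\qquad\|Av-Aw\|_{-1}\le\beta\|\nabla(v-w)\|_{L^2},$$
with $0<\alpha\le1\le\beta$. It need not be linear or symmetric.

Let $B:\Omega\times\mathbb R\to[0,\infty]$ be measurable, and convex and lower semicontinuous in its second variable. The weak solution of (1.2) is the $u\in H_0^1(\Omega)$ with $\int B(x,u)\,dx<\infty$ and
$$\mathcal D(v):=Au(v-u)+\int_\Omega\big(B(x,v)-B(x,u)\big)\,dx\ge0\qquad\text{for all }v\in H_0^1(\Omega).$$
We measure the error by
$$e(v):=\|\nabla(v-u)\|_{L^2}^2+\mathcal D(v).$$
For $Av=-\Delta v-f$, this is within a factor of two of the excess energy.

Call $v\in H_0^1(\Omega)$ *admissible* if $\int B(x,v)\,dx<\infty$, $Av\in L^2(\Omega)$, and $v$ has a strong residual $\rho_v\in L^2(\Omega)$, meaning that $-\rho_v\in Av+\partial B(x,v)$. The solution is *strong* if it is admissible with $\rho_u=0$.

Assume that, for some $\theta>0$ and a standard Gaussian vector $\zeta$,
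$$\mathbb P(x+s\zeta\notin\Omega)\ge\theta\qquad\text{for all }x\in\partial\Omega,\ s\ge0.\tag{4.1}$$
Every bounded Lipschitz domain has such a $\theta$, and convex domains have $\theta=1/2$ in every dimension. Let $\lambda_1>0$ be any lower bound for the first Dirichlet eigenvalue, such as $\pi^2/\operatorname{diam}(\Omega)^2$. Fix $0<\tau\le1/\lambda_1$, and let $J$ be the least integer with $2^J\tau\ge4/(\theta\lambda_1)$.

**Theorem 4.1.** *For every admissible $v$, the loss (1.4) satisfies*
$$\mathcal L(v)\ge c\,\alpha^2e(v),$$
*with $c>0$ absolute. If $u$ is a strong solution, then also*
$$\mathcal L(v)\le\frac{2(J+1)}\theta\Big(\beta^2e(v)+\tau\|Av-Au\|_{L^2}^2\Big).$$

*Proof.* Take $P=e^{\tau\Delta}$ on $\mathbb R^d$, $m=dx/\tau$ and $F=\tau F_v$, so that $\mathcal L(v)=\eta_J(F)$.

We first compare $P$ with the Dirichlet heat operator $P^\Omega=e^{\tau\Delta_\Omega}$. On $\Omega$, the kernel of $P-P^\Omega$ is symmetric and nonnegative. Its mass at $x$ is at most the probability that Brownian motion started at $x$ exits $\Omega$ by time $\tau$. By the strong Markov property and (4.1), this probability is at most $P(x,\Omega^c)/\theta$. Hence, for $f\in L^2(\Omega)$,
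$$\langle f,(P-P^\Omega)f\rangle\le\theta^{-1}\int f^2P(x,\Omega^c)\,dm\le\theta^{-1}\mathcal E(f).$$
It follows that
$$\mathcal E(f)\ge\frac\theta{2\tau}\int_\Omega f\,(I-P^\Omega)f\,dx.\tag{4.2}$$
Thus (2.1) holds with $\lambda=\theta\tau\lambda_1/4$, and Theorem 3.1 applies. It remains to estimate $\mathcal G(F)$.

For $f\in H_0^1(\Omega)$, Plancherel's theorem gives $\mathcal E(f)\le\|\nabla f\|_{L^2}^2$. Test the gap function with $\alpha(u-v)$. By convexity and strong monotonicity,
$$\mathcal G(F)\ge\alpha\big(\alpha\|\nabla(v-u)\|_{L^2}^2+\mathcal D(v)\big)-\frac{\alpha^2}2\|\nabla(v-u)\|_{L^2}^2\ge\frac{\alpha^2}2e(v).$$

If $u$ is strong, put $r=Au-Av$. The inclusion $-Au\in\partial B(x,u)$ gives
$$-F_v(x,a)\le ra+B(x,v)-B(x,u)+(v-u)Au.$$
Use (4.2), the spectral theorem and $\tau/(1-e^{-\tau\mu})\le\mu^{-1}+\tau$ for $\mu>0$. We obtain
$$\mathcal G(F)\le\mathcal D(v)+\sup_{f\in L^2(\Omega)}\Big\{\int rf\,dx-\frac12\mathcal E(f)\Big\}\le\mathcal D(v)+\frac{\|r\|_{-1}^2+\tau\|r\|_{L^2}^2}\theta.$$
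The Lipschitz bound on $A$ completes the proof. ∎

## 5. Empirical approximation of the loss

### 5.1. Sampling in arbitrary dimension

Draw $N$ independent Gaussian walks of length $2^J$, started uniformly in $\Omega$. Let $\mathcal L_N(v)$ be the average over these walks of
$$Q(v):=|\Omega|\sum_{j=0}^J(2^j\tau)^{-1}q_{2^j}(v).$$
This is an unbiased estimator of $\mathcal L(v)$, and it uses only point evaluations of $v$ and $Av$.

**Theorem 5.1.** *In the setting of Section 4, let $u$ be a strong solution. Let $\mathcal U$ be a finite class of admissible functions with $|\rho_v|\le\varrho$, and let $\hat v$ minimise $\mathcal L_N$ over $\mathcal U$. With probability at least $1-\delta$,*
$$e(\hat v)\le\frac C{\theta\alpha^2}\left[(J+1)\min_{v\in\mathcal U}\Big(\beta^2e(v)+\tau\|Av-Au\|_{L^2}^2\Big)+\frac{|\Omega|\varrho^2\log(2|\mathcal U|/\delta)}{\lambda_1N}\right].$$

For networks with $p$ parameters stored in $b$ bits each, $\log|\mathcal U|\le pb$. The constant $C$ depends on neither $d$ nor $B$.

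*Proof.* Since $-F_v(x,a)\le\varrho|a|$, we have $q_n(v)\le(n\tau\varrho)^2/2$. Hence
$$0\le Q(v)\le Q_*:=8|\Omega|\varrho^2/(\theta\lambda_1).$$
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Apply Markov's inequality to $\exp(\pm N\mathcal L_N(v)/Q_*)$ and take a union bound. With $t=Q_*\log(2|\mathcal U|/\delta)/N$, we obtain
$$\tfrac12\mathcal L(v)-t\le\mathcal L_N(v)\le2\mathcal L(v)+t\qquad\text{for all }v\in\mathcal U$$
with probability at least $1-\delta$. On this event, $\mathcal L(\hat v)\le4\min_{\mathcal U}\mathcal L+4t$. Now apply Theorem 4.1. ∎

### 5.2. Nearly linear size on a grid

From here to the end of Section 6, constants may depend on $d$. Let $P$ be simple random walk on $\mathbb Z^d$, let $m$ be counting measure, and take the domain $\Lambda=\{1,\dots,\ell\}^d$ with $\ell\ge2$. Then $\lambda=1-\cos(\pi/(\ell+1))$, and we take $J=\lceil\log_2(1/\lambda)\rceil\asymp\log\ell$.

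We use two standard bounds [10]. For $d\ge3$, the Green function on $\mathbb Z^d$ is at most $C(1+|x-z|)^{2-d}$. For $d=2$, the Green function of the walk killed outside $\Lambda$ is at most $C\log\ell$.

For $D\ge1$, draw $N_j=\lceil D\ell^d2^{-j}\rceil$ walks $\gamma_{j,k}$ of length $2^j$, all independent and started uniformly in $\Lambda$. Put
$$\hat\eta(F):=\sum_{j=0}^J\frac{\ell^d}{2^jN_j}\sum_{k=1}^{N_j}q_F(\gamma_{j,k}).$$

**Proposition 5.2.** *Let $d\ge3$, $0<\delta<1$ and $D=C\delta^{-1}\log\ell$, with $C$ sufficiently large. The walks have total length $O(\delta^{-1}\ell^d\log^2\ell)$. For each integrand $F$, with probability at least $1-\delta$,*
$$c\,\mathcal G(F)\le\hat\eta(F)\le C\log\ell\;\mathcal G(F).$$

*Proof.* The total length is at most $\sum_j(D\ell^d+2^j)$, which gives the first assertion. Also
$$\mathbb E\hat\eta=\eta_J,\qquad\operatorname{Var}\hat\eta\le D^{-1}\sum_j2^{-j}\mathbb E_m[q_F(X_1,\dots,X_{2^j})^2].$$
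Since the Green function is bounded, every $f\ge0$ satisfies
$$\mathbb E_m\Big(\sum_{i=1}^nf(X_i)\Big)^2\le Cn\|f\|_1^2.\tag{5.1}$$

Take $\varphi,g,Z_n$ from Section 3.3, and define $\Gamma$ from $\varphi$ as in Section 3.1. Let $M^\pm=\sum_{i=1}^n(\varphi(X_{i\pm1})-P\varphi(X_i))$. These are the terminal values of a forward and a backward martingale, and
$$2Z_n=M^++M^--\big(\varphi(X_{n+1})-\varphi(X_n)\big)-\big(\varphi(X_0)-\varphi(X_1)\big).$$
Each martingale increment, and each difference $\varphi(X_{i\pm1})-\varphi(X_i)$, has square at most $C\Gamma(X_i)$.

Burkholder's inequality [4] states that $\mathbb E|\sum_i\Delta_i|^4\le C\,\mathbb E(\sum_i\Delta_i^2)^2$ for martingale differences $\Delta_i$. Together with (5.1), it gives $\mathbb E_m[Z_n^4]\le Cn\mathcal E(\varphi)^2$. By (3.9), (5.1) and (2.2), $\mathbb E_m[q_F^2]\le Cn\mathcal G(F)^2$ for paths of length $n$.

Thus $\operatorname{Var}\hat\eta\le C(J+1)\mathcal G(F)^2/D$. Chebyshev's inequality and Theorem 3.1 finish the proof. ∎

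## 6. Optimality of the logarithm and necessity of randomness

For $R\in\mathbb R^\Lambda$, let
$$\|R\|_{+,\Lambda}:=\sup\{\langle R,\varphi\rangle:\varphi\in\mathbb R^\Lambda,\ \varphi\ge0,\ \mathcal E(\varphi)\le1\}.$$
A measure $\nu$ on test functions $\psi\in\mathbb R^\Lambda$ has *distortion at most $\kappa$* if
$$\|R\|_{+,\Lambda}^2\le\int\langle R,\psi\rangle_+^2\,\nu(d\psi)\le\kappa\|R\|_{+,\Lambda}^2\qquad\text{for all }R.\tag{6.1}$$

Take $F(x,a)=-R(x)a$ for $a\ge0$, and $F(x,a)=+\infty$ for $a<0$. Then $\mathcal G(F)=\frac12\|R\|_{+,\Lambda}^2$. For a path in $\Lambda$, $q_F(\gamma)=\frac12\langle R,\psi_\gamma\rangle_+^2$, where $\psi_\gamma(x)$ counts its visits to $x$. After rescaling, Theorem 3.1 therefore gives distortion $O(\log\ell)$.

Write $s(\psi)$ for the number of points in the support of $\psi$.

**Theorem 6.1.** *Suppose that $\nu$ satisfies (6.1).*

*(a) If $d\ge2$, then $\kappa\ge c\log\ell$.*

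*(b) If $d\ge3$ and $\nu=\sum_i\delta_{\psi_i}$ is a deterministic family, with any weights absorbed in the $\psi_i$, then*
$$\sum_is(\psi_i)\ge c\,\kappa^{-d/(d-2)}\ell^{d+2}.$$

In three dimensions, a deterministic family of total support $\ell^{3+o(1)}$ thus has distortion at least $\ell^{2/3-o(1)}$. The random family of Proposition 5.2 has that size and achieves $O(\log\ell)$ for each residual with high probability.

Set $G_*=\log\ell$ for $d=2$, and $G_*=1$ for $d\ge3$.

**Lemma 6.2.** *Let $d\ge2$ and let $\ell$ be sufficiently large. Suppose that $\nu$ is carried by nonnegative functions, that $\int\|\psi\|_1^2\,d\nu<\infty$, and that the left inequality in (6.1) holds. Then*
$$\int\|\psi\|_1^2e^{-ps(\psi)}\,d\nu\ge\frac{cG_*\ell^d}p\qquad\text{for }G_*\ell^{-2}\le p\le\ell^{-1/2},\tag{6.2}$$
*and*
$$\int\|\psi\|_2^2\,d\nu\ge cG_*\ell^d\log\ell.\tag{6.3}$$

*Proof.* For $\mathcal H\subset\Lambda$, apply the hypothesis to $R=1_\Lambda-t1_{\mathcal H}$ and let $t\to\infty$. By dominated convergence, every $\varphi\ge0$ on $\Lambda$ that vanishes on $\mathcal H$ satisfies
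$$\|\varphi\|_1^2\le\mathcal E(\varphi)\int\|\psi\|_1^2\,1_{\{\psi|_{\mathcal H}=0\}}\,d\nu.\tag{6.4}$$

Let $w(x)=\operatorname{dist}(x,\mathbb Z^d\setminus\Lambda)/\ell$. Then $0\le w\le1$, $\|w\|_1\ge c\ell^d$ and $\mathcal E(w)\le C\ell^{d-2}$. Take $k=1_{\{0\}}$ for $d\ge3$, and $k(x)=(1-8\log(1+|x|)/\log\ell)_+$ for $d=2$. In both cases,
$$k(0)=1,\qquad\|k\|_1\le C\ell^{1/4},\qquad\mathcal E(k)\le C/G_*.$$

Include each site of $\Lambda$ in $\mathcal H$ independently with probability $p$, and set
$$\varphi=\Big(w-\max_{z\in\mathcal H}k(\cdot-z)\Big)_+,$$
where an empty maximum is zero. This function vanishes on $\mathcal H$ and outside $\Lambda$. The energy of a maximum is at most the sum of the energies, so
$$\mathbb E\,\mathcal E(\varphi)\le C\ell^{d-2}+Cp\ell^d/G_*\le Cp\ell^d/G_*,\qquad\mathbb E\|\varphi\|_1\ge\|w\|_1-p\ell^d\|k\|_1\ge c\ell^d.$$
Take square roots in (6.4), average over $\mathcal H$, and apply the Cauchy–Schwarz inequality. Since $\mathbb P(\psi|_{\mathcal H}=0)\le e^{-ps(\psi)}$, we obtain (6.2).

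Next use $\|\psi\|_1^2\le s(\psi)\|\psi\|_2^2$. Multiply (6.2) by $p$ and sum over the powers of two in $[\ell^{-1},\ell^{-1/2}]$. There are at least $c\log\ell$ of them, while $\sum_ppse^{-ps}\le C$ for every $s\ge0$. This gives (6.3). ∎

*Proof of Theorem 6.1.* We may assume that $\ell$ is large. Taking $R=-1_{\{x\}}$ in (6.1) shows that $\psi\ge0$ almost everywhere. Taking $R=1_\Lambda$ gives the integrability required in Lemma 6.2. Also $\|R\|_{+,\Lambda}^2\le\langle R,G_\Lambda R\rangle$, where $G_\Lambda$ is the killed Green function.

(a) Taking $R=1_{\{x\}}$ gives $\int\psi(x)^2\,d\nu\le C\kappa G_*$. Sum over $x$ and compare with (6.3).

(b) For $R=(L\psi_i)|_\Lambda$, we have $\langle R,\psi_i\rangle=\mathcal E(\psi_i)$ and $\|R\|_{+,\Lambda}^2\le\mathcal E(\psi_i)$. Keeping only the $i$-th term in (6.1) gives $\mathcal E(\psi_i)\le\kappa$.

Tile $\mathbb Z^d$ by cubes $\mathcal C$ of integer side $r$. The Poincaré inequality on each cube yields
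$$\|\psi_i\|_2^2\le Cr^2\kappa+r^{-d}\sum_{\mathcal C}\langle1_{\mathcal C},\psi_i\rangle^2.$$
By (6.1) and the Green function bound,
$$\sum_i\sum_{\mathcal C}\langle1_{\mathcal C},\psi_i\rangle^2\le C\kappa r^2\sum_{\mathcal C}|\mathcal C\cap\Lambda|=C\kappa r^2\ell^d.$$
Apply (6.2) with $p=\ell^{-2}$. Since $\|\psi\|_1^2e^{-s(\psi)/\ell^2}\le\min\{s(\psi),\ell^2\}\|\psi\|_2^2$, we get
$$c\ell^{d+2}\le C\kappa r^2\sum_is(\psi_i)+C\kappa r^{2-d}\ell^{d+2}.$$
Choose $r=\lceil(C'\kappa)^{1/(d-2)}\rceil$, with $C'$ large enough that the last term is at most half the left-hand side. The claim follows. ∎

**Corollary 6.3.** *Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, with $d\ge2$. There are no random distribution $\Phi$ and constant $\kappa<\infty$ such that*
$$\|R\|_+^2\le\mathbb E[R(\Phi)_+^2]\le\kappa\|R\|_+^2\qquad\text{for all }R\in C_c^\infty(\Omega).$$

*Proof.* Suppose otherwise. After translating and rescaling, we may assume $(0,1)^d\subset\Omega$. Let $\varepsilon=1/(\ell+1)$. For $x\in\Lambda$, let $\chi_x\le C\varepsilon^{-d}$ be a smooth probability density supported in $\varepsilon x+(-\varepsilon/4,\varepsilon/4)^d$. Taking $R=-\chi_x$ gives $\chi_x(\Phi)\ge0$ almost surely.

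Interpolation by tensor products of trapezoidal functions extends any $\varphi\ge0$ on $\Lambda$ to a nonnegative $\varphi^\sharp\in H_0^1(\Omega)$. The extension equals $\varphi(x)$ on the support of $\chi_x$, and $\|\nabla\varphi^\sharp\|_{L^2}^2\le C_0\varepsilon^{d-2}\mathcal E(\varphi)$. Hence
$$\|R\|_{+,\Lambda}^2\le C_0\varepsilon^{d-2}\Big\|\sum_xR(x)\chi_x\Big\|_+^2.$$
The law of $\psi(x)=(C_0\varepsilon^{d-2})^{1/2}\chi_x(\Phi)$ therefore satisfies the left inequality in (6.1).

Bounding the Green function of $\Omega$ by the Newtonian or logarithmic kernel gives $\|\chi_x\|_{-1}^2\le C(\Omega)\varepsilon^{2-d}G_*$. Thus $\mathbb E\psi(x)^2\le C(\Omega)\kappa G_*$. This contradicts (6.3) as $\ell\to\infty$. ∎

## 7. Generalisations and extensions

Theorem 3.1 assumes no geometry. It applies to bounded nonlocal energies given by reversible jump kernels, and to chains on infinite-dimensional spaces.

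It also covers every positive definite symmetric matrix $(a_{xz})$ with nonpositive off-diagonal entries and nonnegative row sums. Take $m(x)=a_{xx}$ and $P(x,z)=-a_{xz}/a_{xx}$ for $z\ne x$, and add one exterior vertex to carry the remaining mass. The energy $\mathcal E$ is then the quadratic form of the matrix. Coefficient contrast enters only through $\log(1/\lambda)$.

An implicit Euler step for a parabolic variational inequality adds $(u-u_{\mathrm{old}})^2/(2\Delta t)$ to $B$. Theorem 4.1 therefore applies to each step, with constants independent of $\Delta t$.

## 8. Discussion

For problems of the form (1.2), the random test function sought in [12] exists up to a logarithm, and for $d\ge2$ the logarithm cannot be removed. Constraints also separate random from deterministic testing by a polynomial factor, which does not happen for the linear equivalence (1.1).

### 8.1. Limitations

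Theorem 5.1 concerns global minimisers. We do not analyse training or report experiments, and the absolute constants have not been optimised. The upper bound in Theorem 4.1 requires a strong solution and contains a term of order $\tau$.

The lower bounds concern losses of the form (6.1), whose test functions do not depend on the residual. They do not exclude adaptive tests or additional unknowns. Total support measures the cost of evaluating each test separately, and is not a lower bound for every possible implementation.

### 8.2. Future research

The proof uses the quadratic energy through its martingales. It remains open whether another random family gives the same equivalence for the $p$-Laplacian with constraints, or for vector-valued problems with pointwise convex constraints.

## Appendix A. Auxiliary results

We work in the setting of Section 2, with $D_n$ and $H_n$ defined by (3.4).

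**Lemma A.1.** *For $f\in L^2(m)$ and $0\le V\in L^1(m)$,*
$$\sum_{j\ge0}2^{-j}\|D_{2^j}f\|^2\le C\mathcal E(f),\qquad\sum_{j\ge0}2^{-j}\|H_{2^j}V\|^2\le C\int V\,dm,$$
*with $C$ absolute.*

*Proof.* For any sequence $(\delta_i)$ in a Hilbert space, the Cauchy–Schwarz inequality gives $\|\sum_{i=1}^n\delta_i\|^2\le2\sqrt n\sum_{i=1}^n\sqrt i\,\|\delta_i\|^2$. Summing over $n=2^j$ yields the Hardy inequality
$$\sum_{j\ge0}2^{-j}\Big\|\sum_{i=1}^{2^j}\delta_i\Big\|^2\le8\sum_{i\ge1}\|\delta_i\|^2.\tag{A.1}$$
Note also that $\mathcal E(\delta)=\|\delta\|^2-\langle\delta,P\delta\rangle\le\|\delta\|^2$ whenever $\delta\ge0$.

Let $v_n(y)=\sup_{\sigma\le n}\mathbb E_yf(X_\sigma)$. Dynamic programming gives $v_0=f$ and $v_{n+1}=\max\{f,Pv_n\}$. The increment $\delta_{n+1}=v_{n+1}-v_n$ is nonnegative, and equals $-Lv_n$ wherever it is positive. Therefore
$$\mathcal E(v_{n+1})-\mathcal E(v_n)=2\langle\delta_{n+1},Lv_n\rangle+\mathcal E(\delta_{n+1})\le-\|\delta_{n+1}\|^2.$$
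It follows that $\sum_n\|\delta_n\|^2\le\mathcal E(f)$. Apply (A.1), and repeat the argument for $-f$, to obtain the first estimate.

For the second, replace $V$ by $\min\{V,1\}$, which leaves $H_nV$ unchanged. Set $u_0=0$ and $u_{n+1}=\min\{1,V+Pu_n\}$. By induction, $(u_n)$ is nondecreasing and $H_nV\le u_{n+1}$. The increments $\delta_{n+1}=u_{n+1}-u_n$ satisfy $0\le\delta_{n+1}\le V-Lu_n$. With $\mathcal I(u)=\mathcal E(u)-2\langle V,u\rangle$, we get
$$\mathcal I(u_{n+1})-\mathcal I(u_n)=2\langle\delta_{n+1},Lu_n-V\rangle+\mathcal E(\delta_{n+1})\le-\|\delta_{n+1}\|^2.$$
Since $\mathcal I(u_0)=0$ and $\mathcal I(u_n)\ge-2\int V\,dm$, we have $\sum_n\|\delta_n\|^2\le2\int V\,dm$. The second estimate follows from (A.1) and $H_{2^j}V\le u_{2^{j+1}}$. ∎
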